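# The exact order for almost universality of a rotation equivariant point-cloud network

Claude

*Autonomous unpublished manuscript*

## Abstract

The point-cloud network of Finkelshtein, Baskin, Maron and Dym becomes universal as its tensor order $K$ grows. On clouds of $n$ points this requires $K$ proportional to $n^2$, because of a null set of symmetric clouds. We determine how far the order drops when null sets are ignored. For $n\ge16000$, the polynomial network of even order $K$, followed by sum pooling and a fully connected network, is universal almost everywhere if and only if
$$(K+2)(K+3)(K+4)\ \ge\ 72(n+35).$$
For $1000\le n<16000$ we determine the least such order to within one even step, and usually exactly. For $1024$ points it is $40$, whereas universality on all clouds needs an order above $260{,}000$.

## 1 Introduction

Networks for 3D point clouds are often built to respect permutations and rigid motions. Dym and Maron (2021) showed that such networks can be universal if their hidden features are high order representations of the rotation group. Finkelshtein et al. (2022) gave a simple architecture $\mathcal F(K,C)$ of this kind, with tensors of order at most $K$ and $C$ channels, which expresses all invariant polynomials of degree at most $K$. They trained it with $K\le6$, and noted that their theorem does not say how large a network is needed.

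For the worst case, Hordan et al. (2026) answered this up to a constant. The degree needed to separate all clouds of $n$ points lies between $n^2/4-1$ and $18n^2$. Their lower bound uses two concentric regular polygons, so it says nothing about data with a density. For such data it is enough to separate almost all clouds. This weaker goal is standard in orbit recovery (Bandeira et al., 2023), and Blum-Smith et al. (2024) reach it for point clouds with a small number of features. To our knowledge, the degree it requires was not known.

We find this degree exactly. It is $(72n)^{1/3}+O(1)$. Counting all moments of degree at most $K$ would suggest $(18n)^{1/3}$, but the network cannot see most of those moments. Our first step identifies the ones it does see: the sums over the cloud of polynomials of degree at most $K/2$ in $x$ and $|x|^2$, with exactly $103$ dimensions missing. Our second step shows that these sums determine a generic cloud as soon as they outnumber its coordinates by one.

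The second step is related to the Alexander–Hirschowitz theorem (1995) and to identifiability results for secant varieties (Chiantini and Ciliberto, 2002; Massarenti and Mella, 2024). Those results give every point an unknown weight, so they need about $4n$ moments rather than $3n$. Sums with equal weights were studied by Bik et al. (2020) and, on the line, by Melánová et al. (2021). A further difficulty here is that the space of visible moments depends on the unknown cloud. We handle this with a second order argument that tolerates errors of bounded rank.

### 1.1 Preliminaries

**Point clouds.** A cloud is a matrix $X=(x_1,\dots,x_n)\in\mathbb R^{3\times n}$. Its centroid is $\bar x$, and it is *centered* if $\bar x=0$. Two clouds are *congruent* if they differ by a permutation, a translation and an element of $O(3)$. A function is *invariant* if it agrees on congruent clouds. A real or complex cloud is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every cloud is generic. For a polynomial $p$ on $\mathbb R^3$ we write $\mu_X(p)=\sum_ip(x_i)$.

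**Moments and covariants.** Let $\mathcal H_\ell$ be the space of symmetric traceless tensors of order $\ell$, identified with the homogeneous harmonic polynomials of degree $\ell$. Its dimension is $2\ell+1$. The *moment* $\mu_{\ell,s}(X)\in\mathcal H_\ell$ of a centered cloud is defined by
$$\langle\mu_{\ell,s}(X),p\rangle=\mu_X(|x|^{2s}p),\qquad p\in\mathcal H_\ell .$$
A *covariant of order $\ell$* is a permutation invariant, $O(3)$ equivariant polynomial map from centered clouds to $\mathcal H_\ell$. It has *excess at most $e$* if its degree is at most $\ell+2e$.

## 2 Method

### 2.1 Setup and overview

Let $K=2m$. A *model of order $K$* centers its input, applies a function in the basic architecture $\mathcal F(K,C)$ with $C$ arbitrary, sums over the points, and applies a fully connected network. The ReLU and nearest neighbor extensions of $\mathcal F(K,C)$ are not included.

The pooled channels are invariant polynomials of degree at most $K$. Every such polynomial can be obtained (Finkelshtein et al., 2022, Appendix B), and any finite list of them is obtained by running networks side by side. We use nothing else about these models.

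We call $K$ *almost universal for $n$ points* if, for every continuous invariant function, every ball in $\mathbb R^{3\times n}$ and every $\varepsilon>0$, some model of order $K$ approximates the function to within $\varepsilon$ on the ball, outside a set of measure $\varepsilon$. Let $K(n)$ be the least such even order. All larger even orders are then almost universal too.

### 2.2 Visible moments

Let $P_m$ be the space of polynomials on $\mathbb R^3$ that have degree at most $m$ as expressions in the three coordinates and $|x|^2$. It is translation invariant, and
$$P_m=\bigoplus_{s+\ell\le m}|x|^{2s}\mathcal H_\ell,\qquad N_m:=\dim P_m=\frac{(m+1)(m+2)(2m+3)}6 .$$
Thus $24N_m=(K+2)(K+3)(K+4)$.

For centered $X$, let $W_{\ell,e}(X)\subseteq\mathcal H_\ell$ be the space of values at $X$ of covariants of order $\ell$ and excess at most $e$. To enter a scalar output, a moment must be contracted with such a covariant. This suggests defining the *visible space*
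$$V(X)=\bigoplus_{s+\ell\le m}|x|^{2s}\,W_{\ell,\,m-s-\ell}(X)\ \subseteq\ P_m. \tag{1}$$
For uncentered $X$ we set $V(X)=\{p(\cdot-\bar x):p\in V(X-\bar x)\}$.

**Proposition 2.1.** *Let $m\ge17$, $n>2m^2$, and let $X$ be a generic real cloud. Then $V(X)$ contains $P_{m-2}$ and has dimension $N_m-103$. A cloud $Y$ agrees with $X$ on all invariant polynomials of degree at most $2m$ if and only if some cloud $Y'$ congruent to $Y$ satisfies $\mu_{Y'}=\mu_X$ on $V(X)$.*

The proof is in Appendix A.

## 3 Theoretical properties

Let $k(y)$ be the least even $K\ge0$ with $(K+2)(K+3)(K+4)\ge72y$.

**Theorem 3.1.** *For every $n\ge16000$,*
$$K(n)=k(n+35).$$
*For every $n\ge1000$ we have $k(n+35)\le K(n)\le k(n+74)$. At the stated upper bounds, the invariant polynomials distinguish every generic cloud from all clouds not congruent to it.*

The condition $K\ge k(n+35)$ says that $3n<N_m-104$, and $N_m-104$ is the number of nonconstant visible moments. Appendix B shows that one spare moment suffices. Appendix C shows that it is necessary and completes the proof. The two bounds for $n\ge1000$ coincide except for $39$ values of $n$ per order, where they differ by $2$.

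| Points $n$ | $1024$ | $2048$ | $4096$ | $10^5$ |
|---|---|---|---|---|
| Lower bound for all clouds (Hordan et al.) | $262{,}143$ | $1{,}048{,}575$ | $4{,}194{,}303$ | $2.5\cdot10^9-1$ |
| Exact order $K(n)$ for almost all clouds | $40$ | $52$ | $64$ | $192$ |

*Table 1: The order needed for universality and for almost universality.*

The lower bound depends on pooling before the fully connected network. Finkelshtein et al. also suggest feeding the per-point outputs to a set network. A standard frame argument, in the spirit of Puny et al. (2022), shows that this changes the answer.

**Proposition 3.2.** *For $n\ge1000$, the architecture $\mathcal F(6,C)$ on centered clouds, followed by a universal permutation invariant network, is almost universal.*

## 4 Conclusion and future work

Ignoring a null set lowers the order of the sum pooled polynomial network from $\Theta(n^2)$ to $(72n)^{1/3}+O(1)$, and no further. We have not determined the exact order for $n<1000$, or for the exceptional values below $16000$. We also do not bound the conditioning of recovery near the threshold, which would be needed to turn Theorem 3.1 into a guarantee for noisy data.

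## A Visible moment proofs

We use three facts about a generic cloud $X$.

**(G1)** Any $k$ of its points impose $\min(k,N_j)$ independent conditions on $P_j$.

**(G2)** Let $p_1,\dots,p_k$ have rational coefficients and be linearly independent modulo constants, with $k<n$. Then $X\mapsto(\mu_X(p_\alpha))_\alpha$ has surjective differential at generic clouds, and also at some centered cloud.

For both, choose points one at a time, each lowering the dimension of the space of polynomials whose values (for G1) or gradients (for G2) vanish at all points chosen so far. In (G2), $k$ points suffice and another one centers the cloud.

**(G3)** If $N_j>n+3$, the elements of $P_j$ vanishing on $X$ have no other common zero in $\mathbb C^3$.

This is the generalized trisecant lemma (Chiantini and Ciliberto, 2002, Proposition 2.6). It states that the span of $n$ general points of an irreducible nondegenerate $d$-fold in $\mathbb P^r$ meets it only in those points, provided $n-1<r-d$. Apply it to the embedding of $\mathbb C^3$ by $P_j$.

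**Covariants of small excess.** Put $h_\ell=\mu_{\ell,0}$, $g_\ell=\mu_{\ell,1}$ and $u_\ell=\mu_{\ell,2}$. Centering gives $h_1=0$. For $p\in\mathcal H_k$ and $p'\in\mathcal H_l$, write $pp'\in\mathcal H_{k+l}$ for the symmetric traceless part of $p\otimes p'$. Write $[p,p']\in\mathcal H_{k+l-2}$ for the symmetric traceless part after contracting one index of $p$ with one of $p'$.

Power sums generate the permutation invariant polynomials. So by the first fundamental theorem for $O(3)$ (Weyl, 1939; see also Shapeev, 2016), every covariant is a linear combination of contracted products of moments. A product of moments $\mu_{\ell_i,s_i}$ with $c$ contractions has excess $c+\sum s_i$. Up to invariant scalar factors, this leaves:

- in excess $0$, the products of the $h_k$ with $k\ge2$;
- in excess $1$, such a product times one $g_k$ with $k\ge1$, or times one $[h_k,h_l]$ with $k,l\ge2$.

The number of products of excess $0$ and order $\ell$ is the number $\nu(\ell)$ of partitions of $\ell$ into parts of size at least $2$. For $\ell=1,\dots,13$ these numbers are
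$$0,1,1,2,2,4,4,7,8,12,14,21,24,$$
with sum $100$. For $\ell=1,2,3,4$ there are $1,3,4,8$ products of excess at most $1$.

**Lemma A.1.** *Let $m\ge17$ and $n>2m^2$. At the centering of a generic cloud, the following hold.*

1. *$\dim W_{\ell,0}=\nu(\ell)$ for $\ell\le13$. For $14\le\ell\le m$, products of the $h_k$ with $k<\ell$ span $\mathcal H_\ell$.*
2. *$\dim W_{\ell,1}=1,3,4,8$ for $\ell=1,2,3,4$, and $W_{\ell,1}=\mathcal H_\ell$ for $5\le\ell\le m$.*
3. *$W_{\ell,2}=\mathcal H_\ell$ for all $\ell\le m$.*

*Proof.* The counts above give the upper bounds. For the lower bounds we use only $h_\ell$ ($\ell\le m$), $g_\ell$ ($\ell\le13$) and $u_\ell$ ($\ell\le4$), with $\ell\ge1$. These have $(m+1)^2+218<n$ entries. By (G2), the entries other than $h_1$ fill an open set as the centered cloud varies. So it suffices to check each rank at one complex value of these tensors.

Restriction to the null conic $(z+z^{-1},\,i(z-z^{-1}),\,2i)$ identifies $\mathcal H_k\otimes\mathbb C$ with the span of $z^{-k},\dots,z^k$. Products become ordinary products. By Clebsch–Gordan uniqueness, the bracket is a multiple of the second transvectant of binary forms. For $z^a\in\mathcal H_k$ and $z^b\in\mathcal H_l$ this gives, up to a nonzero factor depending only on $k,l$,
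$$[z^a,z^b]=\big(l(2l-1)a^2-(2k-1)(2l-1)ab+k(2k-1)b^2-kl(k+l-1)\big)z^{a+b}. \tag{2}$$

*Excess zero.* Set $h_k=z^{a_k}$ with $(a_2,a_3,a_4,a_5)=(2,-3,3,3)$. Table 2 gives the remaining $a_k$ in parentheses. It lists exponents of products of order $\ell$ according to their largest factor $h_k$.

| $k$ | $\ell=12$ | $\ell=13$ | $\ell=14$ | $\ell=15$ |
|---|---|---|---|---|
| ≤4 | 12, 11, 10, 9, 0, −1, −12 | 7, 6, 5, −5, −6 | 14, 13, 12, 11, 2, 1, 0, −10 | 9, 8, 7, 6, −3, −4, −15 |
| 5 | 8, 4, 3 | 11, 10, 9, 3, −1 | 10, 9, 6, 5, −6 | 13, 12, 11, 5, 1, 0 |
| 6 | (−4) 2, 1, −8, −10 | (−3) 2, −2, −3 | (−4) 4, 3, −4, −8 | (−4) 3, 2, −1, −2, −11, −13 |
| 7 | (−5) −2, −6 | (−5) 1, 0, −8, −11 | (−7) −7, −14 | (−5) −5, −9 |
| 8 | (3) 7, 6 | (5) 8, 4 | (−7) −1, −2, −11, −13 | (−7) −6, −7, −12 |
| 9 | (8) 5 | (9) 13, 12 | (−8) −5, −9 | (−4) −8, −10 |
| 10 | (−5) −3 | (−1) −4 | (4) 8, 7 | (7) 10 |
| 11 | | (−9) −7 | (−9) −12 | (11) 15, 14 |
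| 12 | (−4) −4 | | (−5) −3 | (−11) −14 |
| 13 | | (−9) −9 | | (2) 4 |

*Table 2: Monomial values of the products of excess zero.*

The first two columns have $21$ and $24$ distinct exponents, so the products of orders $12$ and $13$ are independent. Multiplying by powers of $h_2$ shows the same for all smaller orders. The last two columns contain every exponent from $-\ell$ to $\ell$.

For $\ell\ge16$ use induction. The space $h_2\mathcal H_{\ell-2}$ is already spanned, and for general $h_2$ it is the kernel of evaluation at the four zeros of $h_2$. The four products $h_kh_{\ell-k}$, $3\le k\le6$, can be given arbitrary values at these zeros by choosing their second factors. This proves (1).

*Excess one.* Set $h_2=z$, $h_3=z^{-2}$, $h_4=z^{-1}$, $h_5=z^4$ and $g_1=z^{-1}$. The coefficients in (2) of
$$[h_2,h_2],\ [h_2,h_3],\ [h_2,h_4],\ [h_2,h_5],\ [h_3,h_3],\ [h_3,h_4],\ [h_2,g_1]$$
are $-9,45,15,-27,-25,-15,6$, all nonzero.

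For $\ell=4$ take $g_2=1$ and $g_4=z^4$. The products
$$[h_3,h_3],\ g_1h_3,\ h_4,\ [h_2,h_4],\ g_2h_2,\ h_2^2,\ [h_2,h_2]h_2,\ g_4$$
have exponents $-4,-3,-1,0,1,2,3,4$.

For $\ell=5$ take $g_2=z^{-2}$, $g_3=z^2$ and $g_5=z^{-5}$. The products
$$g_5,\ g_2h_3,\ [h_3,h_4],\ g_1h_4,\ h_2h_3,\ g_1h_2^2,\ g_3h_2,\ h_5,\ [h_2,h_5]$$
have all exponents from $-5$ to $5$ except $0$ and $2$. Now replace $h_3$ by $z^{-2}+\varepsilon$. Then $[h_2,h_3]h_2$ and $[h_2,h_2]h_3$ are proportional to $45-9\varepsilon z^2$ and $1+\varepsilon z^2$, so they span $1$ and $z^2$. For small $\varepsilon\ne0$ all eleven products are therefore independent. Independence in orders $3$ and $2$ follows by multiplying by $h_2$ and $h_3$, and order $1$ is trivial.

For $\ell=6$ take $g_2=1$, $g_3=z^{-3}$, $g_4=z^4$, $g_6=z^{-6}$ and $h_6=z^6$. The exponents $-6,\dots,6$ are attained by
$$g_6,\ g_3h_3,\ h_3^2,\ [h_3,h_3]h_2,\ g_1h_2h_3,\ g_2h_4,\ h_2h_4,\ [h_2,h_2]h_4,\ g_2h_2^2,\ h_2^3,\ [h_2,h_2]h_2^2,\ g_4h_2,\ h_6 .$$
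For $7\le\ell\le13$ repeat the induction above with $h_\ell$, $g_\ell$, $h_3g_{\ell-3}$ and $h_4g_{\ell-4}$. Larger $\ell$ are covered by (1).

*Excess two.* Keep $h_2,h_3,h_4,g_1$ as in the unperturbed choice. Take $g_2=1$, $g_3=z^{-3}$ and $(u_1,\dots,u_4)=(z,z^{-1},z^3,z^{-2})$. For $\ell=1,2,3$, all exponents are attained by
$$g_1,\ [h_2,g_1],\ u_1;\qquad g_1^2,\ u_2,\ g_2,\ h_2,\ [h_2,h_2];$$
$$g_3,\ h_3,\ [h_2,h_3],\ g_1h_2,\ g_1[h_2,h_2],\ u_1h_2,\ u_3 .$$
For $\ell=4$, add $u_4$ to the eight products above. ∎

*Proof of Proposition 2.1.* We may center both clouds. Call $(\ell,s)$ *incomplete* if its summand in (1) is smaller than $|x|^{2s}\mathcal H_\ell$. By Lemma A.1 this happens exactly when
$$s+\ell=m,\ 1\le\ell\le13,\qquad\text{or}\qquad s+\ell=m-1,\ 1\le\ell\le4 .$$
The corresponding full summands have total dimensions $195$ and $24$, of which $100$ and $16$ are visible. So $V(X)$ contains $P_{m-2}$ and has codimension $95+8=103$.

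*Visible moments determine the invariants.* Suppose $\mu_Y=\mu_X$ on $V(X)$. Consider a complete contraction of moments of total degree at most $2m$ that is not identically zero. For any factor $\mu_{\ell,s}$, it equals $\langle\mu_{\ell,s},c\rangle$, where the covariant $c$ is formed from the other factors. As $\ell\le\deg c\le2m-\ell-2s$, we have $s+\ell\le m$ and $c(X)\in W_{\ell,m-s-\ell}(X)$.

Factors that are not incomplete agree on $X$ and $Y$. An incomplete factor has degree at least $2m-13>m$, so there is at most one. If there is one, then $c(X)=c(Y)$, and its pairing with $c(X)$ is visible. So the contraction agrees on $X$ and $Y$.

*The invariants determine the visible moments.* Suppose the invariants agree. Call a covariant *shared* if it agrees on $X$ and $Y$. Taking inner products gives the following rule: if shared covariants of degree at most $d$ span $\mathcal H_\ell$ at $X$, then all covariants of order $\ell$ and degree at most $2m-d$ are shared.

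The vectors $g_1,[h_2,g_1],u_1$ have degree at most $5$ and form a basis at $X$. Their Gram matrices at $X$ and $Y$ agree. After applying an orthogonal map to $Y$, they are shared.

Put $e_\ell=2$ for $\ell\le4$, $e_\ell=1$ for $5\le\ell\le13$, and $e_\ell=0$ for $\ell\ge14$, so that $W_{\ell,e_\ell}(X)=\mathcal H_\ell$. We show by induction on $\ell\le m$ that all covariants of order $\ell$ and excess at most $e_\ell$ are shared.

- For $\ell=1$ this follows from the rule.
- For $2\le\ell\le13$, products of the shared covariants of orders $\ell-1$ and $1$ span $\mathcal H_\ell$ and have degree at most $\ell+4+2e_{\ell-1}$. The rule applies because $2\ell+4+2e_{\ell-1}+2e_\ell\le34\le2m$.
- For $\ell\ge14$, Lemma A.1(1) and the rule with $d=\ell$ give the claim.

Hence each $W_{\ell,m-s-\ell}(X)$ is spanned by values of shared covariants $c$ of excess at most $m-s-\ell$. The invariants $\langle\mu_{\ell,s},c\rangle$ have degree at most $2m$, and their equality says that $\mu_Y=\mu_X$ on $V(X)$. ∎

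## B Identifiability proofs

In this appendix we work over $\mathbb C$, and products are ordinary products of polynomials. Let $P_m^0$ consist of the elements of $P_m$ with zero constant term.

Fix $v_1,\dots,v_\kappa\in P^0_{m-2}$ with rational coefficients, where $\kappa\ge1$. Let $v_{\kappa+1}(\theta),\dots,v_D(\theta)\in P_m^0$ have coefficients in $\mathbb Q(\theta_1,\dots,\theta_\kappa)$. Assume that all $D$ polynomials are independent over this field, and that their span $V_\theta$ contains $P^0_{m-2}$. Define
$$\theta(X)=\big(\mu_X(v_\alpha)\big)_{\alpha\le\kappa},\qquad \Psi(X)=\big(\mu_X(v_\alpha(\theta(X)))\big)_{\alpha\le D}.$$
We call $\Psi$ a *moment map of size $D$ with $\kappa$ parameters*. For $n>\kappa$ it is defined at generic $X$, by (G2). The equality $\Psi(Y)=\Psi(X)$ means that $\mu_Y=\mu_X$ on $V_{\theta(X)}$.

**Theorem B.1.** *Suppose that $3n<D$, that $n>\max(2m^2,N_{\lfloor m/2\rfloor},\kappa+1)$, and that there are $j,t\ge0$ with*
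$$j+t=m-4,\qquad N_j>n+3,\qquad N_t>3\kappa .$$
*If $X$ is generic and $\Psi(Y)=\Psi(X)$, then $Y$ is a permutation of $X$.*

We assume these hypotheses for the rest of the appendix. Put
$$L_X=\{f\in V_{\theta(X)}:\nabla f(x_i)=0\text{ for all }i\}.$$
For generic $X$ its dimension $\lambda$ is at least $D-3n>0$. The next lemma adapts the contact locus method of Terracini and of Chiantini and Ciliberto (2002).

**Lemma B.2.** *For generic $X$, some $f\in L_X$ has an invertible Hessian at every $x_i$.*

*Proof.* Over a Zariski open set of clouds, the spaces $L_X$ form a vector bundle $I$. It is irreducible, defined over $\mathbb Q$, and stable under permutations. Choose $f$ so that $(X,f)$ is a generic point of $I$ over $\mathbb Q$. For any permutation $\sigma$, the point $(\sigma X,f)$ is generic too. So some field automorphism of $\mathbb C$ fixes $f$ and permutes the points by $\sigma$.

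It follows that the Hessians $Q_i$ of $f$ at $x_i$ have a common corank $r$. Likewise, the critical set $\Sigma=\{\nabla f=0\}$ has a common local dimension $r'\le r$ at these points. We must show $r=0$.

Let $I_\theta$ be a small neighborhood of $(X,f)$ in the part of $I$ where $\theta$ equals $\theta(X)$. By (G2) it is a manifold of dimension $3n-\kappa+\lambda\ge D-\kappa$. Its tangent vectors $(\xi,p)$ satisfy
$$d\theta(\xi)=0,\qquad p\in V_\theta,\qquad Q_i\xi_i+\nabla p(x_i)=0\quad\text{for all }i. \tag{3}$$
The solutions of (3) form a space of dimension at most $3n-\kappa+\lambda$, so they are exactly the tangent vectors.

By genericity, the projection $\pi:I_\theta\to V_\theta$ has constant rank. Setting $p=0$ in (3) shows that its fiber $M$ through $(X,f)$ satisfies
$$rn-\kappa\le\dim M\le rn .$$
Since $M$ embeds in $\Sigma^n$ and $n>\kappa$, we get $r'=r$. Thus $\Sigma$ is smooth at $x_i$, and has a unique irreducible component $\Gamma_i$ through it, of dimension $r$. By the symmetry above, the $\Gamma_i$ are either pairwise distinct or all equal. Also $r\ne3$, since $f$ is not constant.

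*The case $r=2$.* Each $\Gamma_i$ is defined by an irreducible factor of a nonzero partial derivative of $f$. There are fewer than $2m<n$ such factors, so all $\Gamma_i$ equal one surface $\{\varphi=0\}$. On it $f$ is a constant $c$ and $\nabla f=0$, so $\varphi^2$ divides $f-c$.

The graded ring associated with the filtration $(P_k)$ is $\mathbb C[y_1,\dots,y_4]/(y_1^2+y_2^2+y_3^2)$, which is a domain. So filtration degrees add, and $\varphi\in P_{\lfloor m/2\rfloor}$. But $\varphi$ vanishes at $n>N_{\lfloor m/2\rfloor}$ generic points, contradicting (G1).

*The case $r=1$.* Two general linear combinations of the partial derivatives of $f$ have independent gradients at each $x_i$. So each $\Gamma_i$ is a component of their common zero set. Both combinations lie in $P_m$. Under $x\mapsto(x,|x|^2)$, this zero set is cut out in $\mathbb C^4$ by equations of degrees at most $2,m,m$. By Bézout's inequality it has at most $2m^2<n$ components. Hence all $\Gamma_i$ equal one curve $\Gamma$.

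Let $U$ be the image of $d\pi$. It has codimension at most $n+\kappa$ in $V_\theta$. By the constant rank theorem it is the same at all points $(X',f)$ of $M$. For $p\in U$, equation (3) at $X'$ puts $\nabla p(x_i')$ in the image of the Hessian of $f$ at $x_i'$. The tangent line of $\Gamma$ lies in the kernel of this symmetric matrix, so $dp$ vanishes on it.

As $\dim M>0$, some $x_i'$ takes infinitely many values. Therefore every $p\in U$ is constant on $\Gamma$, and
$$\dim P_{m-2}|_\Gamma\le n+\kappa+1 .$$

On the other hand, (G3) gives $a\in P_j$ vanishing on $X$ but not on all of $\Gamma$. Since $\Gamma$ is irreducible and contains $X$, the space $(aP_t)|_\Gamma$ has dimension at least $\min(n,N_t)>\kappa+1$. Its elements vanish on $X$, while $P_{m-2}$ takes arbitrary values on $X$. So $\dim P_{m-2}|_\Gamma>n+\kappa+1$, a contradiction. ∎

*Proof of Theorem B.1.* We first assume that $Y$ is generic too.

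**Step 1: comparing Hessians.** The common value of $\Psi$ is a smooth point of the closure $Z$ of its image, and $\Psi$ is a submersion onto $Z$ at both $X$ and $Y$. So there is a local biholomorphism $T$ with $T(X)=Y$ and $\Psi\circ T=\Psi$. Let $A=dT_X$.

For $\omega\in\mathbb C^D$ write $\omega\cdot\Psi(X)=G(\mu_X)$, where
$$G(\mu)=\sum_\alpha\omega_\alpha\,\mu\big(v_\alpha(\theta(\mu))\big)$$
is a rational function on the dual of $P_m^0$. Its differential at $\mu_X$ is a polynomial $f$. This polynomial equals $\sum\omega_\alpha v_\alpha(\theta)$ plus a combination of $v_1,\dots,v_\kappa$ that is linear in $\omega_{\kappa+1},\dots,\omega_D$. Hence $\omega\mapsto f$ is an isomorphism onto $V_\theta$. By the chain rule it carries the conormal space of $Z$ onto $L_X$. The same construction at $Y$ carries this conormal space onto $L_Y$.

Invertibility of the Hessians is a Zariski open condition. So by Lemma B.2 we can choose a conormal $\omega$ whose polynomials $f\in L_X$ and $f'\in L_Y$ have invertible Hessians $Q_i$ at $x_i$ and $Q_i'$ at $y_i$. Let $Q$ and $Q'$ be the corresponding block diagonal matrices.

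The function $G$ is affine on each level set of $\theta$. Therefore the Hessian of $\omega\cdot\Psi$ at $X$ agrees with $Q$ as a bilinear form on $\ker d\theta_X$, and likewise at $Y$. The function $\omega\cdot\Psi$ is critical at both clouds, and $T$ preserves both it and $\theta$. So $Q-A^TQ'A$ vanishes as a form on a subspace of codimension $\kappa$, and has rank at most $2\kappa$. Passing to inverses,
$$\operatorname{rank}\big(Q^{-1}-(A^TQ'A)^{-1}\big)\le2\kappa. \tag{4}$$

For $p\in P_{m-2}$, the map $T$ preserves $\mu_X(p)$. Differentiating gives $(\nabla p(x_i))_i=A^T(\nabla p(y_i))_i$. By (4), the bilinear form
$$B(p,p')=\sum_i\nabla p(x_i)^TQ_i^{-1}\nabla p'(x_i)-\sum_i\nabla p(y_i)^T(Q_i')^{-1}\nabla p'(y_i)$$
has rank at most $2\kappa$ on $P_{m-2}$.

**Step 2: removing the derivatives.** Choose a linear form $w$ such that all the numbers
$$c_i=\nabla w^TQ_i^{-1}\nabla w,\qquad c_i'=\nabla w^T(Q_i')^{-1}\nabla w$$
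are nonzero. For $a,b\in P_{m-4}$, the product rule gives
$$B(wa,wb)-\tfrac12B(w^2a,b)-\tfrac12B(a,w^2b)=\sum_ic_i\,a(x_i)b(x_i)-\sum_ic_i'\,a(y_i)b(y_i).$$
The left side has rank at most $6\kappa$.

Let $\rho$ be the dimension of the restriction of $P_{m-4}$ to the set $X\cup Y$. The right side is a nondegenerate form on $\mathbb C^{2n}$ restricted to a subspace of dimension $\rho$. Its rank is thus at least $2\rho-2n$. Hence
$$\rho\le n+3\kappa. \tag{5}$$

**Step 3: interpolation.** Let $k$ be the number of points of $Y$ not in $X$. By (G3), some $a\in P_j$ vanishes on $X$ and at none of these $k$ points. The space $aP_t\subseteq P_{m-4}$ vanishes on $X$, and by (G1) its restriction to the $k$ points has dimension $\min(k,N_t)$. So
$$\rho\ge n+\min(k,N_t).$$
Since $N_t>3\kappa$, (5) forces $k<N_t$ and $\rho=n+k$. Thus $P_{m-4}$ takes arbitrary values on $X\cup Y$. As $\mu_X=\mu_Y$ on this space, $Y$ is a permutation of $X$.

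**Step 4: arbitrary $Y$.** Every image of $X$ under a field automorphism of $\mathbb C$ fixing $\Psi(X)$ is a generic cloud in the same fiber. By the above there are only finitely many such images. So $X$ is algebraic over $\mathbb Q(\Psi(X))$, and this field has transcendence degree $3n$. If $\Psi(Y)=\Psi(X)$, then $\mathbb Q(Y)$ contains this field, so $Y$ is generic. ∎

## C Expressive power proofs

**Lemma C.1.** *The order $K$ is almost universal if and only if there is a set $\Omega$ of full measure in which any two noncongruent clouds are separated by an invariant polynomial of degree at most $K$.*

*Proof.* Let $p$ list a basis of these polynomials. Given $\Omega$ and a ball, choose a compact subset of their intersection that omits measure less than $\varepsilon$ from the ball. On it, a continuous invariant function is a continuous function of $p$, which a fully connected network can approximate uniformly.

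Conversely, take finitely many generators of the invariant ring. They separate all congruence classes. By almost universality and the Borel–Cantelli lemma, each is an almost everywhere limit of models of order $K$. Let $\Omega$ be the set where all these limits hold. ∎

**Two moment maps.** Let $m\ge17$ and $n>2m^2$. Let $v_1,\dots,v_{220}$ be a rational basis of
$$\bigoplus_{\ell=1}^{13}\mathcal H_\ell\ \oplus\ \bigoplus_{\ell=0}^4|x|^2\mathcal H_\ell .$$
Together with the constants, this space is translation invariant. So $\theta(X)$ determines, polynomially over $\mathbb Q$, the centroid and the centered moments $h_2,\dots,h_{13},g_1,\dots,g_4$. These give spanning sets for the incomplete summands in (1). Dropping constant terms, $V(X)$ therefore defines a moment map $\Psi$ with
$$D=N_m-104,\qquad\kappa=220 .$$

If we discard the incomplete summands altogether, the remaining subspace of $V(X)$ depends only on the centroid. It still contains $P_{m-2}$, and defines a moment map $\Psi_0$ with
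$$D=N_m-220,\qquad\kappa=3 .$$

**Proposition C.2.** *Let $m\ge17$ and $n>2m^2$. If $3n\ge N_m-104$, then $2m$ is not almost universal.*

*Proof.* Let $\Omega$ have full measure. We may assume that it consists of generic clouds. It suffices to find $X,Y\in\Omega$ with $\Psi(X)=\Psi(Y)$ that are not permutations of each other.

Indeed, their invariants then agree by Proposition 2.1. A congruence between them would fix the common centroid, and its orthogonal part would fix $h_2$ and $g_1$. For generic $X$, the matrix $h_2$ has distinct eigenvalues and $g_1$ is orthogonal to none of its eigenvectors. So the congruence would be a permutation, and Lemma C.1 applies.

Suppose first that the generic rank of $\Psi$ is less than $3n$. Near a generic cloud, $\Psi$ is a projection with fibers of positive dimension in suitable coordinates. Take the neighborhood so small that no two of its clouds are permutations of each other. By Fubini's theorem, some fiber contains two points of $\Omega$.

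Otherwise the rank is $3n=D$. Then both images and preimages of null sets under $\Psi$ are null. So we can choose $X$ whose whole real fiber lies in $\Omega$. We now use the circle argument of Hendrickson (1992).

Let $M$ be the set of real clouds that agree with $X$ in the first $3n-1$ coordinates of $\Psi$. It is compact, since $\theta$ is fixed on it and determines $\sum|x_i|^2$. These $3n-1$ values are algebraically independent, so they form a regular value and $M$ is a smooth curve. For the same reason $M$ contains no cloud with a repeated point, as such a cloud has transcendence degree at most $3n-3$.

Hence $M/S_n$ is a finite union of circles. On the circle through $X$, the last coordinate of $\Psi$ has nonzero derivative at $X$. It therefore takes the same value at another point of that circle, which gives $Y$. ∎

*Proof of Theorem 3.1.* Let $n\ge1000$ and $c\in\{105,222\}$. Let $m$ be least with $N_m\ge3n+c$, so that $2m=k(n+c/3)$. Since $N_{19}=2870$, we have $m\ge20$. Minimality gives
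$$3n>N_{m-1}-222\ge\tfrac13m^3+\tfrac12m^2-222\ge0.33\,m^3 .$$
As $N_{\lfloor m/2\rfloor}\le(m+3)^3/24$, it follows that $n>\max(2m^2,N_{\lfloor m/2\rfloor},221)$.

*Lower bound.* For $c=105$, minimality gives $3n\ge N_{m-1}-104$. Proposition C.2 shows that $2m-2$ is not almost universal. So $K(n)\ge k(n+35)$.

*Upper bounds.* We apply Theorem B.1 in two ways:

| Range | $c$ | Map | $(j,t)$ | $N_t>3\kappa$ | $3N_j\ge N_m$ at the least $m$ |
|---|---|---|---|---|---|
| $m\ge20$ | $222$ | $\Psi_0$ | $(m-6,\,2)$ | $14>9$ | $3\cdot1240\ge3311$ |
| $m\ge51$ | $105$ | $\Psi$ | $(m-16,\,12)$ | $819>660$ | $3\cdot16206\ge48230$ |

In each row $N_j/N_m$ increases with $m$, so $N_j\ge N_m/3>n+3$ throughout the range. Also $3n<D$ by the choice of $c$. The second row covers all $n\ge16000$, because $N_{50}=45526$.

Now let $X$ be generic, and let $Y$ have the same invariants of degree at most $2m$. By Proposition 2.1, a cloud congruent to $Y$ has the same value of the moment map as $X$. By Theorem B.1, that cloud is a permutation of $X$. So $Y$ is congruent to $X$, and Lemma C.1 gives $K(n)\le2m$. ∎

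*Proof of Proposition 3.2.* Let $E(X)$ be the matrix with columns $g_1,[h_2,g_1],u_1$. At the centering $X$ of a generic cloud it is invertible, by the proof of Lemma A.1 with $m=17$. The per-point features $(|x_i|^2,E(X)^Tx_i)$ are $O(3)$ invariant, permutation equivariant and of degree at most $6$. So $\mathcal F(6,C)$ computes them (Finkelshtein et al., 2022, Appendix B).

Suppose a centered cloud $Y$ has the same features after relabeling. Then $E(X)^TX=E(Y)^TY$. Since $X$ has rank three, $Y=RX$ for an invertible matrix $R$. The quadratic form $|Rx|^2-|x|^2$ vanishes at $x_1,\dots,x_6$, whose coordinates are algebraically independent, so it is zero. Thus $R$ is orthogonal and $Y$ is congruent to $X$. The first part of the proof of Lemma C.1 now gives almost universality. ∎
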